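# Query Efficient Ranking of Language Models Using Incomplete and Conflicting Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Human preference data on language models rarely meets the assumptions of a sorting algorithm. Some model pairs cannot be compared, and preferences among the remaining pairs contain cycles. Ranking with a near-linear number of comparisons was known to be possible under either difficulty alone. We show that it remains possible under both, up to an additive loss that cannot be avoided.

Consider $n$ models, any known set of comparable pairs, and independent judgments with arbitrary win rates. The loss of a ranking is its expected number of disagreements with one judgment per comparable pair, and OPT is the smallest loss. For $\varepsilon\in(0,1]$ and $s\ge1$, our algorithm uses $\widetilde O(n/\varepsilon^4+n^2/(\varepsilon^2s))$ judgments. With high probability, it returns a ranking with loss at most $(1+\varepsilon)\mathrm{OPT}+s$. Taking $s=n$ gives a near-linear budget on every comparison graph.

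For $\varepsilon\le1/20$ and $1\le s\le\varepsilon n^2/18$, we prove that the complete bipartite graph requires $\Omega(n/\varepsilon^2+n^2/s)$ judgments. In this range and for fixed $\varepsilon$, the budget is therefore worst-case optimal up to logarithmic factors. The bounds count judgments; the algorithm may take exponential time.

## 1 Introduction

Basu Roy Chowdhury et al. (2026) rank large language models (LLMs) by placing a sequential pairwise test inside a sorting algorithm. Sorting needs only $O(n\log n)$ comparisons, but their experiments expose two obstacles to using it.

First, a sorter may request any pair, while evaluation data covers only some pairs. They therefore keep a clique of mutually compared models and discard the rest. Second, the observed preferences contain cycles. Their guarantee says that the output matches what the same sorter would return without noise. It does not compare that output with the best ranking, and they leave reliability under conflicting preferences as an open question.

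Each obstacle has been overcome separately. When all pairs are available, a nearly optimal ranking can be found with $n\,\mathrm{polylog}(n)$ comparisons despite cycles (Ailon, 2012). When comparisons are consistent and determine a total order, recent work recovers it with $O(n\log n)$ comparisons on any graph (Daliri and Mackey, 2026; Behnezhad and Ferrante, 2026b).

The two results rely on different assumptions. Completeness ensures that moving a model far reverses many comparisons, so all good rankings are close in position. Consistency allows unobserved comparisons to be inferred from observed ones. Neither property holds for incomplete, cyclic data.

In this work, we remove both assumptions. Given a current ranking, call a judgment that contradicts it an *objection*. A small budget cannot locate all pairs that produce objections. We show that it can locate almost all the objections that a better ranking could satisfy. Our contributions are the following.

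- We give a procedure that confines these useful objections to a small set of pairs. It works on every comparison graph, simultaneously for all rankings that reverse few pairs (Theorem 3.1).
- We use it to find a ranking with loss at most $(1+\varepsilon)\mathrm{OPT}+s$ from $\widetilde O(n/\varepsilon^4+n^2/(\varepsilon^2s))$ independent judgments, for any $s\ge1$ and with unrestricted computation (Theorem 3.2). To our knowledge, the case $s=n$ is the first near-linear guarantee of this kind that allows both arbitrary missing pairs and arbitrary cycles.
- We prove that the worst-case dependence on $n$ and $s$ is optimal up to logarithms, for fix $\varepsilon\le1/20$ and $1\le s\le\varepsilon n^2/18$ (Theorem 3.3). The optimal dependence on $\varepsilon$ remains open.

## 2 Background

We review the two lines of work that our result connects, followed by the earlier ideas that the analysis uses.

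**Active Ranking under Cycles.** Minimizing disagreement with pairwise preferences is the minimum feedback arc set problem, which is NP-hard even when all pairs are present (Alon, 2006). For this complete case, Ailon (2012) obtains a $(1+\varepsilon)$-approximation from $O(\varepsilon^{-6}n\log^5n)$ comparisons. Ailon et al. (2014) reduce the dependence on $\varepsilon$ to $\varepsilon^{-3}$. Neither result needs an additive term.

The latter work repeatedly estimates the losses of other rankings relative to a reference ranking, then moves to the best one. We use the same outer iteration. Their estimator samples a pair according to its distance in the reference ranking. With missing pairs, a model may move far while reversing few comparisons, so a different estimator is needed.

**Sorting with Forbidden Pairs.** In generalized sorting (Huang et al., 2011), a known graph specifies the allowed comparisons. All answers agree with a hidden order, and consecutive items in that order are comparable. Lu et al. (2021) sort with $O(n\log n+k)$ comparisons when given predictions with $k$ errors. Kuszmaul and Narayanan (2021) learn such predictions and sort with $\widetilde O(\sqrt{mn})$ comparisons on graphs with $m$ edges.

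In 2026, the general bound fell to $\widetilde O(n^{4/3})$ (Behnezhad and Ferrante, 2026a), to $O(n\log^4n)$ (Khanna et al., 2026), and to the optimal $O(n\log n)$ (Daliri and Mackey, 2026; Behnezhad and Ferrante, 2026b). In view of these results, we claim no novelty for the consistent case $\mathrm{OPT}=0$. Our subject is the case in which any set of answers may conflict.

**Agnostic Active Learning and Containers.** Rankings form a class of VC dimension $n-1$. The standard bound for uniform sampling from $m$ pairs is of order $nm/s$, even when $\mathrm{OPT}=0$. This is quadratic on dense graphs at $s=n$. General bounds based on the disagreement coefficient have a similar limitation for rankings (Ailon et al., 2014). Isolating a region and then sampling it more heavily is a known strategy in agnostic active learning; see Hanneke (2025).

Our main lemma shows that this region can be found cheaply for rankings. It follows the graph container method (Kleitman and Winston, 1982), in which a short list of vertices determines a small set that nearly contains an unknown object. The sampling estimate in its proof is of the kind used by Clarkson and Shor (1989).

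## 3 Efficient Ranking on a Comparison Graph

The algorithm maintains a reference ranking. In each round, it locates the useful objections to that ranking, estimates their total for every competing ranking, and moves to the best competitor. We first develop the estimator and then analyze the iteration.

**Problem Setup.** There are $n\ge2$ models $M_1,\dots,M_n$ and a known set $\mathcal E$ of comparable pairs. Each pair has a known weight $\omega_{ij}\in(0,1]$; the unweighted case has $\omega_{ij}=1$.

A **judgment** on a pair consists of drawing a prompt from its target distribution and collecting a label. It prefers $M_j$ to $M_i$ with unknown probability $\mu_{ij}=1-\mu_{ji}\in[0,1]$, independently of the past. We make no further assumption on these win rates.

A ranking is a permutation $\sigma$, with larger $\sigma(i)$ indicating a higher rank. Its **loss** is

$$
L(\sigma)=\sum_{\{i,j\}\in\mathcal E:\ \sigma(i)>\sigma(j)}\omega_{ij}\mu_{ij},
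\qquad \mathrm{OPT}=\min_\sigma L(\sigma).
$$

On the complete unweighted graph, $\binom n2-L(\sigma)$ is the ranking quality $Q(\sigma)$ of Basu Roy Chowdhury et al. (2026). The notation $\widetilde O$ hides factors polylogarithmic in $n$ and in the inverses of the accuracy and the failure probability.

### 3.1 Efficient Estimation of Objections

Direct each pair from the higher model to the lower model in the reference ranking. We first study the resulting estimation problem without weights.

Let $E$ be a set of ordered pairs of distinct models, called **arcs**. A **draw** from $e\in E$ returns an objection with unknown probability $r_e$, independently of the past. Write $r(S)=\sum_{e\in S}r_e$. We are given a bound $w\ge\max\{1,r(E)\}$. A ranking $\sigma$ inverts the arcs

$$
I(\sigma)=\{(i,j)\in E:\sigma(i)<\sigma(j)\}.
$$

Moving from the reference to $\sigma$ changes the loss by $|I(\sigma)|-2r(I(\sigma))$. Thus $\sigma$ can be an improvement only if $|I(\sigma)|\le2w$, and we call such rankings **near**. Our goal is to estimate $r(I(\sigma))$ for all near rankings. Uniform sampling is wasteful when $w$ is much smaller than $|E|$, because few draws return an objection.

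**Rows, columns, and containers.** We shrink the set of relevant arcs by repeated halving. Let $H\subseteq E$ be the current set, with $m=|H|\ge n$, and put $D=\lceil m/n\rceil$.

Split the arcs of $H$ leaving each model into as few groups of size at most $D$ as possible, and call these groups **rows**. Split the arcs entering each model into **columns** in the same way. There are at most $n+m/D\le2n$ rows and at most $2n$ columns, and $m\le nD\le2m$. A row $a$ and a column $b$ share at most one arc. If they share one, we say that $a$ meets $b$ and denote the arc by $(a,b)$.

For a parameter $K\ge1$, set

$$
\ell=\log_2(8n),\quad
\eta=\frac1{16K},\quad
\kappa=\frac1{2^{14}K^3},\quad
\theta=\frac{Dw}{512\,nK^3},\quad
f=\frac{1536\,Kn}{D}.
\tag{1}
$$

Given an ordered list $F$ of at most $f$ rows, let $\lambda_F(b)$ be the position of the first listed row that meets column $b$. Set $\lambda_F(b)=\infty$ if there is none. The **container** $C(F)$ takes from every row the $\lfloor\eta D\rfloor$ arcs whose columns have the largest $\lambda_F$. Shorter rows are taken whole, and ties are broken by a fixed rule.

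The family $\mathcal C$ of containers can be constructed without any draws. It satisfies

$$
|C|\le 2n\eta D\le\frac m{4K}\quad\text{for all }C\in\mathcal C,
\qquad
\log|\mathcal C|\le f\log(2n+1).
\tag{2}
$$

**Lemma 3.1 (Container lemma).** *Let $\sigma$ be near, and let $J\subseteq I(\sigma)\cap H$ satisfy $r(J)\ge8\ell w/K$. Suppose that every column $b$ satisfies*

$$
\sum_{a:\,(a,b)\in J}r(J\cap a)\,r_{(a,b)}\le\theta .
\tag{3}
$$

*Then some $C\in\mathcal C$ has $r(C\cap J)\ge2w/K$.*

To see the idea, sample a few rows and list them from lowest to highest under $\sigma$. For a typical row $a$, most columns that meet $a$ also meet a sampled row lying below $a$. A column that $\sigma$ places above $a$ can meet such a row only through a second inverted arc. Condition (3) makes this unlikely. Hence the inverted arcs of $a$ are usually among the few with the largest $\lambda_F$. Appendix A.2 gives the proof.

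**Halving the set of arcs.** The lemma leaves two possibilities. Objections may be clustered enough to violate (3), in which case following up one objection reveals others. Otherwise, a substantial part of them lies in a container, and there are few enough containers to test them all.

A **test at level $z$** for a quantity $x$ passes if $x\ge z$ and fails if $x<z/2$, except with a small probability. The procedure $\texttt{Halve}(H,K)$ starts from $H'=\emptyset$ and uses fresh draws in each step.

1. **Heavy rows.** Test $r(a)$ at level $\kappa D$ for every row $a$. Mark the rows that pass and add them to $H'$.
2. **Heavy columns.** For every column $b$, test the score
$$\phi(b)=\sum_{\text{unmarked }a\text{ meeting }b}r(a)\,r_{(a,b)}$$
at level $\theta$. Add the columns that pass to $H'$. These tests share the following trials: draw from a uniform arc of $H$, and if it objects and its row is unmarked, draw once from every arc of that row.
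3. **Containers.** Using one uniform sample from $H$, test $r(C\setminus H')$ at level $2w/K$ for every $C\in\mathcal C$. If any container passes, add one such container to $H'$ and repeat this step with a new sample. Otherwise, return $H'$.

For an accuracy $\gamma$, the procedure $\texttt{Localize}(\gamma)$ sets $K=8\ell^2/\gamma$ and $H=E$. It replaces $H$ by $\texttt{Halve}(H,K)$ as long as $|H|\ge\max\{n,2^{18}K^3w\}$, and then returns $H$.

**Theorem 3.1 (Localization).** *Let $w\ge\max\{1,r(E)\}$ and $\gamma,\beta\in(0,1)$. With probability at least $1-\beta$, $\texttt{Localize}(\gamma)$ uses $\widetilde O\big(\gamma^{-3}(n+n^2/w)\big)$ draws and returns a set $R\subseteq E$ such that*

$$
|R|\le n+O(\gamma^{-3}w\log^6n),
\qquad
r\big(I(\sigma)\setminus R\big)\le\gamma w\quad\text{for every near }\sigma .
$$

The set $R$ may miss most of the objection mass $r(E)$. The theorem says that no near ranking can make substantial use of what it misses. No comparison is inferred by transitivity, which is why cycles cause no difficulty. Appendix A.3 gives the proof.

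**Estimation sample complexity.** We run $\texttt{Localize}$ at a geometric sequence of accuracies and sample uniformly within the resulting sets (Appendix A.4).

**Corollary 3.1 (Uniform estimation).** *Under the assumptions of Theorem 3.1, there is a procedure $\texttt{Estimate}(\gamma)$ with the following guarantee. With probability at least $1-\beta$, it uses*

$$
\widetilde O\!\left(\frac n{\gamma^4}+\frac{n^2}{\gamma^3w}\right)
$$

*draws and returns a function $\widehat r$ satisfying $|\widehat r(\sigma)-r(I(\sigma))|\le\gamma w$ for every near $\sigma$.*

### 3.2 The Ranking Algorithm

Let $\tau$ be the reference ranking, and direct $\mathcal E$ according to $\tau$. Write $I_\tau(\sigma)$ for the arcs that $\sigma$ inverts, and $\omega(S)$ for the total weight of a set $S$ of arcs. Then

$$
L(\sigma)=L(\tau)+\omega(I_\tau(\sigma))-2P_\tau(\sigma),
\qquad
P_\tau(\sigma)=\sum_{(i,j)\in I_\tau(\sigma)}\omega_{ij}\mu_{ij}.
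\tag{4}
$$

Of the terms that depend on $\sigma$, only $P_\tau(\sigma)$ is unknown.

**Algorithm 1 (Ranking by localized objections).** Start from any ranking $\tau$. Set $\gamma=\varepsilon/48$ and $w_{\min}=s/\varepsilon$. Repeat the following $\lceil\log_2n\rceil$ times, and then return $\tau$.

1. Compute an estimate $\widehat L$ of $L(\tau)$ by uniform sampling. Set $w=2\widehat L+w_{\min}$.
2. Group the arcs by weight, within factors of two. Apply $\texttt{Estimate}$ to the groups to obtain an estimate $\widehat P$ of $P_\tau$ with accuracy $\gamma w$.
3. Replace $\tau$ by a minimizer of $\omega(I_\tau(\sigma))-2\widehat P(\sigma)$ among rankings with $\omega(I_\tau(\sigma))\le2w$.

**Theorem 3.2 (Sample complexity of ranking).** *Let $\varepsilon\in(0,1]$, $s\ge1$, and $\delta\in(0,1)$. There is a budget*

$$
N=\widetilde O\!\left(\frac n{\varepsilon^4}+\frac{n^2}{\varepsilon^2s}\right)
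$$

*with the following property. For every comparison graph, all weights in $(0,1]$, and all win rates, Algorithm 1, halted if it would exceed $N$ judgments, returns a ranking $\widehat\sigma$ with*

$$
\mathbb P\big(L(\widehat\sigma)\le(1+\varepsilon)\mathrm{OPT}+s\big)\ge1-\delta .
$$

Appendix B.1 specifies the sampling in Steps 1 and 2 and gives the proof. The budget does not depend on the number of comparable pairs or on any preference gap. Taking $s=\varepsilon n$ gives a $(1+2\varepsilon)$-approximation from $\widetilde O(n/\varepsilon^4)$ judgments whenever $\mathrm{OPT}\ge n$. The searches over containers and rankings are exhaustive.

**Using a pairwise evaluator.** If $\mathrm{OPT}$ is a constant fraction of the total weight, uniform sampling already achieves a near-linear budget. Theorem 3.2 matters when the data is mostly consistent. This can be the case when judgments are aggregated into pairwise winners, even if individual judgments are noisy.

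Let $U(\sigma)$ count the **upsets** of $\sigma$, meaning the comparable pairs whose true winner it ranks lower.

**Corollary 3.2 (Ranking with a black-box evaluator).** *Suppose that no comparable pair has win rate $1/2$. Suppose also that, conditionally on the past, an evaluator with tolerance $\alpha$ returns the true winner of a requested pair with probability at least $1-\alpha$, using at most $c(\alpha)$ judgments in expectation. With $\varepsilon,s,\delta,N$ as in Theorem 3.2, at most $N\,c(\delta/N)$ judgments in expectation suffice to obtain*

$$
\mathbb P\Big(U(\widehat\sigma)\le(1+\varepsilon)\min_\sigma U(\sigma)+s\Big)\ge1-2\delta .
$$

The e-process evaluator of Basu Roy Chowdhury et al. (2026), including its prompt selection, meets these conditions under the assumptions of their sample complexity theorem. For fixed $\varepsilon$ and $s=n$, the number of calls is within polylogarithmic factors of the number a sorter makes. No model is discarded, and the output is compared with the best possible ranking.

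**Limits on sample efficiency.** The next result shows that the additive term is necessary.

**Theorem 3.3 (Lower bound).** *Let $0<\varepsilon\le1/20$ and $1\le s\le\varepsilon n^2/18$. Let $\mathcal E$ be the unweighted complete bipartite graph with parts of size $\lfloor n/2\rfloor$. Suppose that an algorithm uses at most $N$ judgments and, for all win rates, returns a ranking with loss at most $(1+\varepsilon)\mathrm{OPT}+s$ with probability at least $2/3$. Then*

$$
N=\Omega\!\left(\frac n{\varepsilon^2}+\frac{n^2}s\right).
$$

In particular, a near-linear budget forces $s\ge n/\mathrm{polylog}(n)$. Preferences in the hard instances can be taken to be the same on every prompt, so the bound also applies to algorithms that select prompts. Appendix B.3 gives the proof.

## 4 Conclusion

We showed that $\widetilde O(n/\varepsilon^4)$ independent judgments suffice to rank $n$ models with loss at most $(1+\varepsilon)\mathrm{OPT}+n$. This holds whichever pairs are missing and however the preferences conflict. For fixed $\varepsilon$, the additive term cannot be reduced by more than polylogarithmic factors within a near-linear budget.

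Two questions remain. The exponent of $1/\varepsilon$ in the near-linear term lies between $2$ and $4$, and we do not know its value. We also do not know whether localization can be carried out in polynomial time, which would leave the final optimization as the only computationally hard step.

## References

- N. Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *JMLR*, 2012.
- N. Ailon, R. Begleiter, and E. Ezra. Active learning using smooth relative regret approximations with applications. *JMLR*, 2014.
- N. Alon. Ranking tournaments. *SIAM Journal on Discrete Mathematics*, 2006.
- S. Basu Roy Chowdhury, R. Kidambi, A. Dubey, A. Ahmed, and Y. Alimohammadi. Sample efficient ranking of language models using pairwise comparisons. arXiv:2611.36603, 2026.
- S. Behnezhad and S. Ferrante. Generalized sorting via four-cycles. arXiv:2611.06745, 2026a.
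- S. Behnezhad and S. Ferrante. Optimal generalized sorting in polynomial time. arXiv:2612.27929, 2026b.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.
- M. Daliri and L. Mackey. Optimal generalized sorting. arXiv:2612.06291, 2026.
- M. Goswami and R. Jacob. On instance-optimal algorithms for a generalization of nuts and bolts and generalized sorting. *APPROX*, 2024.
- S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- Z. Huang, S. Kannan, and S. Khanna. Algorithms for the generalized sorting problem. *FOCS*, 2011.
- Khanna, Putterman, and Song. Work on generalized sorting, 2026, as reported by Daliri and Mackey (2026) and Behnezhad and Ferrante (2026b).
- D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.
- W. Kuszmaul and S. Narayanan. Stochastic and worst-case generalized sorting revisited. *FOCS*, 2021.
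- P. Lu, X. Ren, E. Sun, and Y. Zhang. Generalized sorting with predictions. *SOSA*, 2021.

## A Analysis of Objection Estimation

We first record the concentration bound behind all of the tests. We then prove the container lemma, use it to analyze localization, and derive the uniform estimator.

### A.1 Sampling and threshold tests

**Lemma A.1.** *Let $\widehat x$ be the average of $T$ independent copies of a variable with values in $\{0,B\}$ and mean $x$. If $0<t\le y$ and $T\ge3Byt^{-2}\log(2/\beta)$, then with probability at least $1-\beta$,*

$$
|\widehat x-x|\le t\max\{1,x/y\}.
$$

*Proof.* Put $y'=\max\{x,y\}$ and $t'=ty'/y\le y'$. The variance of one copy is at most $Bx$. By Bernstein's inequality, a deviation larger than $t'$ has probability at most

$$
2\exp\!\left(-\frac{Tt'^2}{2B(x+t'/3)}\right)
\le2\exp\!\left(-\frac{Tt'^2}{3By'}\right)
\le2\exp\!\left(-\frac{Tt^2}{3By}\right)\le\beta. \qquad\square
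$$

To test at level $z$, take $y=z$ and $t=z/4$, and pass when $\widehat x\ge3z/4$. This test is correct with probability at least $1-\beta$ and uses

$$
\big\lceil48(B/z)\log(2/\beta)\big\rceil
\tag{5}
$$

copies.

For $S'\subseteq S$, a draw from a uniform arc of $S$ supplies a variable with mean $r(S')$ and $B=|S|$. The variable equals $|S|$ if the arc lies in $S'$ and objects, and is zero otherwise. The same draws serve all subsets $S'$.

### A.2 The container lemma

*Proof of Lemma 3.1.* We choose the list $F$ at random and show that it works with positive probability. For a row or column, write $\sigma(\cdot)$ for the rank of the model to which it belongs. Thus $(a,b)\in I(\sigma)$ exactly when $\sigma(a)<\sigma(b)$.

**Step 1: Restrict to rows of similar mass.** Let $u_0=r(J)$. The rows with $r(J\cap a)<u_0/(4n)$ carry total mass at most $u_0/2$. The masses of the other rows lie in $[u_0/(4n),u_0]$, which is covered by at most $\ell$ intervals of the form $[d,2d)$. Hence there are a number $d>0$ and a set $A$ of rows such that $d\le r(J\cap a)<2d$ for all $a\in A$, and

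$$
u:=\sum_{a\in A}r(J\cap a)\ge\frac{u_0}{2\ell}\ge\frac{4w}K .
\tag{6}
$$

Let $J_A$ be the part of $J$ in these rows, so that $r(J_A)=u$. We have $|A|\le u/d$. Condition (3) gives

$$
r(J_A\cap b)\le\theta/d\qquad\text{for every column }b.
\tag{7}
$$

**Step 2: Sample the list.** Define

$$
\rho=\frac{32\,nd}{\eta Du}.
$$

Substituting (1) and using (6),

$$
\rho\cdot\frac{2w\theta}d=\frac{64\,nw\theta}{\eta Du}=\frac{2w^2}{K^2u}\le\frac u8 .
\tag{8}
$$

At most $2w$ columns intersect $J_A$, since $|I(\sigma)|\le2w$. By (7), $u\le2w\theta/d$, and so (8) gives $\rho\le1/8$.

Include each row of $A$ in $F$ independently with probability $\rho$, and list $F$ in nondecreasing order of $\sigma$. Then

$$
\mathbb E|F|\le\frac{\rho u}d=\frac{32n}{\eta D}=\frac f3 .
$$

**Step 3: Few rows have many exposed arcs.** Call an arc $(a,b)\in H$ with $a\in A$ *exposed* if no row $a'\in F$ meeting $b$ has $\sigma(a')\le\sigma(a)$.

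Fix a column, and order the rows of $A$ that meet it by nondecreasing $\sigma$. The arc of the $j$th row can be exposed only if none of the first $j$ rows is sampled. The expected number of exposed arcs in the column is therefore at most $\sum_{j\ge1}(1-\rho)^j\le1/\rho$. Over all columns, it is at most $2n/\rho$.

Call a row of $A$ *crowded* if it has more than $\eta D$ exposed arcs. The expected mass of $J_A$ in crowded rows is at most

$$
2d\cdot\frac{2n}{\rho\,\eta D}=\frac u8 .
$$

Because $F$ is sorted, an arc $(a,b)$ with $a\in A$ is exposed exactly when

$$
\lambda_F(b)>\big|\{a'\in F:\sigma(a')\le\sigma(a)\}\big| .
$$

Within a row, the exposed arcs thus have strictly larger $\lambda_F$ than the others. It follows that $C(F)$ contains all exposed arcs of every row that is not crowded.

**Step 4: Most inverted arcs are exposed.** Call a column $b$ *spoiled* if $(a',b)\in I(\sigma)$ for some $a'\in F$. This has probability at most $\rho\,|I(\sigma)\cap b|$. By (7) and (8), the expected mass of $J_A$ in spoiled columns is at most

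$$
\sum_b\frac\theta d\,\rho\,|I(\sigma)\cap b|\le\rho\cdot\frac{2w\theta}d\le\frac u8 .
$$

Suppose that $(a,b)\in J_A$ and that $b$ is not spoiled. Every $a'\in F$ meeting $b$ then satisfies $\sigma(a')>\sigma(b)>\sigma(a)$. Hence $(a,b)$ is exposed.

**Step 5: Choose a successful list.** By Steps 3 and 4, every arc of $J_A\setminus C(F)$ lies in a crowded row or a spoiled column. Here $C(F)$ is defined by the same rule for lists of any length. Thus $\mathbb E\,r(J_A\setminus C(F))\le u/4$.

By Markov's inequality, this mass exceeds $u/2$ with probability at most $1/2$, and $|F|>f$ with probability at most $1/3$. Some list avoids both events. For that list, $C(F)\in\mathcal C$ and $r(C(F)\cap J)\ge u/2\ge2w/K$. $\square$

### A.3 Halving and localization

**Lemma A.2.** *Let $H\subseteq E$ have size $m\ge\max\{n,2^{18}K^3w\}$. With probability at least $1-\beta$, $\texttt{Halve}(H,K)$ uses*

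$$
O\big(K^3(n+n^2/w)\log(nK/\beta)\big)
$$

*draws and returns a set $H'\subseteq H$ such that $|H'|\le m/2$ and*

$$
r\big((I(\sigma)\cap H)\setminus H'\big)<8\ell w/K\qquad\text{for every near }\sigma .
$$

*Proof.* Give each row test and each column test failure probability $\beta/(8n)$. Give each container test failure probability $\beta/(4(K+1)|\mathcal C|)$. Each tested quantity is determined before its sample is drawn.

By a union bound, with probability at least $1-3\beta/4$, all row and column tests are correct, as are all tests in the first $\lfloor K\rfloor+1$ container rounds. Steps 1 and 2 below take place on this event. Write $\Lambda=\log(nK/\beta)$.

**Step 1: Bound the size of the output.** A marked row has $r(a)\ge\kappa D/2$, so at most $2w/(\kappa D)$ rows are marked. They contain at most $2w/\kappa=2^{15}K^3w\le m/8$ arcs.

An unmarked row has $r(a)<\kappa D$. Therefore

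$$
\sum_b\phi(b)=\sum_{\text{unmarked }a}r(a)^2\le\kappa Dw .
$$

Each added column has $\phi(b)\ge\theta/2$. Hence at most $2\kappa Dw/\theta=n/16$ columns are added, and they contain at most $nD/16\le m/8$ arcs.

Each added container increases $r(H')$ by at least $w/K$. Since $r(H)\le w$, at most $K$ containers are added, and the procedure stops within $\lfloor K\rfloor+1$ rounds. By (2), these containers contribute at most $m/4$ arcs. Altogether, $|H'|\le m/2$.

**Step 2: Bound the useful mass that is lost.** Let $\sigma$ be near, and put $J=(I(\sigma)\cap H)\setminus H'$ for the returned set $H'$.

Every arc of $J$ lies in an unmarked row and in a column that failed its test. Such a column has $\phi(b)<\theta$, so $J$ satisfies (3).

If $r(J)\ge8\ell w/K$, then Lemma 3.1 gives a container with $r(C\setminus H')\ge r(C\cap J)\ge2w/K$. That container would have passed in the last round, which is a contradiction.

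**Step 3: Count the draws.** A row test has $B\le D$ and level $\kappa D$. By (5), the row tests use $O(nK^3\Lambda)$ draws in total.

In a column trial, row $a$ is followed up with probability $r(a)/m$ if it is unmarked, and never otherwise. The follow-up draws are fresh, so they produce an objection in column $b$ with probability $\phi(b)/m$. Each trial therefore supplies, for every column, a variable with mean $\phi(b)$ and $B=m$. By (5), the number of trials is

$$
T=O\!\left(1+\frac m\theta\Lambda\right)=O\!\left(\frac{K^3n^2}w\Lambda\right),
$$

where we used $m\le nD$ and $w\le m\le n^2$.

Given the marked rows, the number of follow-ups is binomial. Its mean is at most

$$
Tw/m=O(1+w\Lambda/\theta)=O(K^3n\Lambda/D),
$$

since $D\le n$. By a Chernoff bound, the number of follow-ups is $O(K^3n\Lambda/D)$ except with probability $\beta/4$. Each costs at most $D$ draws, giving $O(K^3n\Lambda)$ draws in total.

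A container round has $B=m$ and level $2w/K$. We have $m\le n^2$ and $mf\le1536Kn^2$. By (2) and (5), one round uses

$$
O\!\left(\frac{mK}w(1+f)\Lambda\right)=O\!\left(\frac{K^2n^2}w\Lambda\right)
$$

draws. There are at most $K+1$ rounds. Adding these costs proves the lemma. $\square$

*Proof of Theorem 3.1.* Initially $|H|\le n^2$, and $\texttt{Halve}$ is called only while $|H|\ge n$. If the calls succeed, there are at most $\log_2n+1\le\ell$ of them. Apply Lemma A.2 to each call, conditionally on the earlier ones, with failure probability $\beta/\ell$.

For every near $\sigma$, each call loses less than $8\ell w/K=\gamma w/\ell$ of the mass of $I(\sigma)$. The total loss is therefore at most $\gamma w$. The stopping rule gives $|R|<\max\{n,2^{18}K^3w\}$. The bounds on the size and the number of draws follow from $K=8\ell^2/\gamma$. $\square$

### A.4 Uniform estimation

*Proof of Corollary 3.1.* More accurate localization produces larger sets, but the newly included arcs carry less useful mass. We use this to control the variance.

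**Step 1: Form disjoint layers.** Let $j_0=\lceil\log_2(2/\gamma)\rceil$. For $j=1,\dots,j_0$, compute $R_j=\texttt{Localize}(2^{-j})$ with failure probability $\beta/(2j_0)$. Suppose that all these calls succeed. Together they use $\widetilde O(\gamma^{-3}(n+n^2/w))$ draws.

Put $S_j=R_j\setminus\bigcup_{i<j}R_i$. Every near $\sigma$ satisfies

$$
r(I(\sigma)\cap S_j)\le2^{1-j}w,
\qquad
r\Big(I(\sigma)\setminus\bigcup_jS_j\Big)\le2^{-j_0}w\le\frac{\gamma w}2 .
\tag{9}
$$

For $j=1$, the first inequality follows from $r(E)\le w$. For $j\ge2$, it holds because $S_j$ is disjoint from $R_{j-1}$.

**Step 2: Sample each layer.** Draw uniformly from each nonempty $S_j$. Apply Lemma A.1 with

$$
B=|S_j|,\qquad y=2^{1-j}w,\qquad t=\frac{\gamma w}{2j_0},
$$

and failure probability $\beta/(2j_0\,n!)$. The condition $t\le y$ holds because $2^{1-j_0}>\gamma/2$.

By (9) and a union bound, with probability at least $1-\beta/2$, the estimate of $r(I(\sigma)\cap S_j)$ is within $t$ for all $j$ and all near $\sigma$. Let $\widehat r(\sigma)$ be the sum of these estimates. Its error is at most $j_0t+\gamma w/2=\gamma w$.

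**Step 3: Count the draws.** We have $|S_j|=n+\widetilde O(8^jw)$ and $\log n!\le n\log n$. Layer $j$ therefore uses

$$
\widetilde O\!\left(\frac{(n+8^jw)\,2^{-j}\,n}{\gamma^2w}\right)
=\widetilde O\!\left(\frac{n^2}{\gamma^2w}+\frac{4^jn}{\gamma^2}\right)
$$

draws. Since $4^{j_0}=O(\gamma^{-2})$, summing over the layers and adding the cost of Step 1 proves the bound. $\square$

## B Analysis of Ranking

We first show that one round of Algorithm 1 contracts the excess loss, and iterate this bound. We then treat black-box evaluators and prove the lower bound.

### B.1 Loss and sample cost of Algorithm 1

*Proof of Theorem 3.2.* Every subroutine uses fresh judgments, so its guarantee holds conditionally on the earlier history. There are $O(\log n\cdot\log(n/\gamma))$ subroutine calls. Divide $\delta$ equally among them, and work on the event that all succeed. Steps 1–3 concern one round, with reference ranking $\tau$.

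**Step 1: Bound the current loss.** Choose a uniform pair of $\mathcal E$ and collect a judgment. If it objects to $\tau$, retain the objection with probability equal to the weight of the pair. Multiplying the resulting indicator by $|\mathcal E|$ gives a variable with mean $L(\tau)$.

Lemma A.1, with $y=w_{\min}$ and $t=w_{\min}/2$, shows that $\widetilde O(1+n^2/w_{\min})$ judgments give

$$
|\widehat L-L(\tau)|\le\tfrac12\max\{w_{\min},L(\tau)\}.
$$

Consequently, $w=2\widehat L+w_{\min}$ satisfies

$$
\max\{w_{\min},L(\tau)\}\le w\le3\big(L(\tau)+w_{\min}\big).
\tag{10}
$$

In particular, $w\ge s/\varepsilon\ge1$.

**Step 2: Estimate the weighted objections.** Let $k_0=\lceil\log_2(n^2/\gamma)\rceil$. For $0\le k<k_0$, let $E_k$ consist of the arcs with weight in $(2^{-k-1},2^{-k}]$. The remaining arcs have total weight at most $\binom n2\gamma/n^2\le\gamma w/2$, and we ignore them.

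For $(i,j)\in E_k$, simulate a draw by collecting a judgment and retaining an objection with probability $2^k\omega_{ij}$. This gives $r_{(i,j)}=2^k\omega_{ij}\mu_{ij}$.

Put $w_k=2^{k+1}w$. Then $r(E_k)\le2^kL(\tau)\le w_k$. Moreover, if $\omega(I_\tau(\sigma))\le2w$, then $|I_\tau(\sigma)\cap E_k|\le2w_k$. Such a ranking is therefore near for every instance $(E_k,w_k)$.

Apply Corollary 3.1 to each instance with accuracy $\gamma/(4k_0)$, obtaining functions $\widehat r_k$. Set $\widehat P=\sum_k2^{-k}\widehat r_k$. Whenever $\omega(I_\tau(\sigma))\le2w$,

$$
|\widehat P(\sigma)-P_\tau(\sigma)|
\le\frac{\gamma w}2+\sum_{k<k_0}2^{-k}\frac{\gamma w_k}{4k_0}=\gamma w .
\tag{11}
$$

Since $w_k\ge s/\varepsilon$ and $\gamma=\varepsilon/48$, this step uses $\widetilde O(n/\varepsilon^4+n^2/(\varepsilon^2s))$ judgments.

**Step 3: Compare with an optimal ranking.** Let $\sigma^\star$ minimize $L$. Because $L(\sigma^\star)\le L(\tau)$, identity (4) gives

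$$
\omega(I_\tau(\sigma^\star))\le2P_\tau(\sigma^\star)\le2L(\tau)\le2w .
$$

Thus $\sigma^\star$ is feasible in the minimization. By (4) and (11), the minimized objective is within $2\gamma w$ of $L(\sigma)-L(\tau)$ for every feasible $\sigma$. Using (10), the new ranking $\tau'$ satisfies

$$
L(\tau')\le\mathrm{OPT}+4\gamma w\le\mathrm{OPT}+\frac\varepsilon4\big(L(\tau)+w_{\min}\big).
$$

**Step 4: Iterate.** Let $x_t$ be the loss minus $\mathrm{OPT}$ after $t$ rounds. Since $\varepsilon\le1$ and $\varepsilon w_{\min}=s$, Step 3 gives

$$
x_{t+1}\le\frac{x_t}4+\frac{\varepsilon\,\mathrm{OPT}+s}4 .
$$

Initially $x_0\le n^2/2$. At $t=\lceil\log_2n\rceil$, we obtain

$$
x_t\le\frac12+\frac{\varepsilon\,\mathrm{OPT}+s}3\le\varepsilon\,\mathrm{OPT}+s,
$$

where the last inequality uses $s\ge1$. Take $N$ to be the sum of the cost bounds over all rounds. On the event under consideration, the algorithm finishes within this budget. $\square$

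### B.2 Black-box pairwise evaluation

*Proof of Corollary 3.2.* Consider the unweighted instance in which every judgment names the true winner. Its loss function is $U$. Run Algorithm 1 with budget $N$, answering each request by a call to the evaluator with tolerance $\delta/N$.

With probability at least $1-\delta$, every call is correct. On that event, the run coincides with a run on the noiseless instance that uses the same internal randomness. By Theorem 3.2, the latter run fails with probability at most $\delta$. Summing the conditional expected costs of at most $N$ calls gives the cost bound. $\square$

### B.3 The lower bound

*Proof of Theorem 3.3.* Let $X$ and $Y$ be the two parts, each of size $h=\lfloor n/2\rfloor\ge n/3$. We prove the two terms separately. The first construction enlarges the one-inversion instance of Goswami and Jacob (2024). The second is a standard Assouad argument.

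**Step 1: Hide a reversed block.** Put $k=\lfloor\sqrt{2s}\rfloor+1$. The assumptions on $s$ and $\varepsilon$ give $k\le3\sqrt s\le h$.

In the base instance, every model in $X$ always beats every model in $Y$. In a planted instance, choose $k$-element sets $X'\subseteq X$ and $Y'\subseteq Y$ uniformly and independently, and reverse the outcomes on $X'\times Y'$. Both instances have $\mathrm{OPT}=0$. For the planted instance, a ranking with zero loss lists $X\setminus X'$, $Y'$, $X'$, $Y\setminus Y'$ from top to bottom.

The losses of any ranking on the two instances sum to at least $k^2>2s$. Consider the event that the output has loss at most $s$ with respect to the base instance. This event has probability at least $2/3$ in a run on the base instance, and at most $1/3$ in a run on a planted instance.

Couple the two runs through the algorithm's internal randomness. They agree unless the base run requests a pair in $X'\times Y'$, which has probability at most $Nk^2/h^2$. Hence

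$$
N\ge\frac{h^2}{3k^2}\ge\frac{n^2}{243\,s}.
$$

**Step 2: Hide one sign per model.** Put $g=5\varepsilon\le1/4$. For $z\in\{-1,1\}^X$, let each $i\in X$ beat each model in $Y$ with probability $1/2+gz_i$.

Placing the positive models above $Y$ and the negative models below $Y$ orders every pair correctly. Thus $\mathrm{OPT}=h^2(1/2-g)$, and each misordered pair adds $2g$ to the loss.

The permitted excess loss is at most $\varepsilon h^2/2+s\le\varepsilon h^2$. A successful output therefore misorders at most a fraction $\varepsilon/(2g)=1/10$ of the pairs. For every $z$, the expected misordered fraction is at most $\frac13+\frac23\cdot\frac1{10}=\frac25$.

**Step 3: Bound the information about the signs.** Let $\mathbb P_z$ be the law of the run, let $N_i$ count the judgments involving $i\in X$, and let $z^i$ be $z$ with its $i$th sign reversed. In either direction, the KL divergence between Bernoulli distributions with means $1/2\pm g$ equals

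$$
2g\log\frac{1+2g}{1-2g}\le16g^2 .
$$

The chain rule and Pinsker's inequality give $\mathrm{TV}(\mathbb P_z,\mathbb P_{z^i})\le\sqrt{8g^2\,\mathbb E_zN_i}$.

For a fixed output, the fractions of the pairs at $i$ that are misordered under $z$ and under $z^i$ sum to one. Their expectations under $\mathbb P_z$ and $\mathbb P_{z^i}$, respectively, thus sum to at least $1-\mathrm{TV}(\mathbb P_z,\mathbb P_{z^i})$.

Average over $z$ and $i$. Jensen's inequality and $\sum_iN_i\le N$ give

$$
\frac25\ge\frac12\left(1-\sqrt{\frac{8g^2N}h}\right).
$$

Therefore $N\ge h/(5000\,\varepsilon^2)$. Together with Step 1, this proves the theorem. $\square$
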